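# Sleeping Bandits with Unreliable Favorites: Efficient Algorithms with Exact Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sleeping bandit problem, a learner chooses from a changing set of actions and is compared with a ranking, which always plays its *favorite*, the highest-ranked available action. Sublinear regret is computationally hard even if each round has a single zero-loss action. Emamjomeh-Zadeh, Wei, Luo and Kempe (2021) therefore gave algorithms that lose a multiplicative factor.

We ask whether this factor is still needed when the adversary can make the favorite likely to fail, but cannot make it fail for certain. We show that it is not. If each round has at most $Z$ zero-loss actions, and the favorite is among them with probability at least $p$, then regret $N^{O(Z/p)}\sqrt T$ is achievable in polynomial time for all constants $Z$ and $p>0$. If the favorite is best in expectation by a margin $\gamma$, the regret is $\tilde O(N^3/\gamma^2)$. Under the sparse LPN assumption, efficient learners need both an exponent linear in $1/p$ and a quadratic dependence on $1/\gamma$. When arbitrarily many actions may be good, we obtain the nearly optimal regret $\tilde O(N\sqrt T)$, provided that the favorite's mean loss is a nondecreasing function of its rank. All of these algorithms use bandit feedback and allow an adaptive adversary.

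## 1 Introduction

A learner who repeatedly chooses among the same $N$ actions can efficiently match the best of them, up to regret $O(\sqrt{NT\log N})$ in $T$ rounds (Auer et al., 2002). A bettor at a race track has a harder task, because only some of the horses, at most $K$, run in each race. Kleinberg et al. (2010) compare such a learner with a ranking of the actions. We call the highest-ranked available action the *favorite* of the round.

Regret $O(\sqrt{NKT\log N})$ is achievable in exponential time, but an efficient no-regret algorithm would PAC-learn DNFs (Kanade and Steinke, 2014). Emamjomeh-Zadeh et al. (2021) extended this hardness to races with exactly one winner, and then relaxed the goal. Their HATT algorithm is within a factor $O(\log K)$ of the ranking's loss in such races, and their Level algorithm is within a factor $N$ in general. These guarantees are informative when favorites almost always win. They say nothing when favorites win one race in three.

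We ask what is possible if favorites lose often, but *the adversary cannot decide exactly when*. Suppose, for instance, that the favorite has a 10% chance in every race, and the adversary controls the fields and the remaining 90%. Must an efficient bettor still settle for an approximation?

Head-to-head records do not solve this problem, even when the favorite is the most likely winner. Rank three horses $a\succ b\succ c$, and alternate the fields $\{a,b,c\}$ and $\{b,c\}$. Let the favorite win with probability $0.6$, and let $c$ win otherwise. Then $b$ and $c$ run in the same races, and $c$ wins more of them.

We show that the approximation factor can nevertheless be removed. Table 1 summarizes the results.

**Table 1.** Guarantees under bandit feedback. All algorithms but the first are efficient, for constant $Z$ and $p$. In the last three rows, regret is measured against a ranking that satisfies the condition.

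| Algorithm | Ratio | Additive regret | Condition |
|---|---|---|---|
| Kleinberg et al. (2010) | $1$ | $O(\sqrt{NKT\log N})$ | none |
| Bandit-HATT (2021) | $O(\log K)$ | $O(N\sqrt{KT}+N^2K)$ | one zero-loss action |
| Level (2021) | $N$ | $O(N^2)$ | none |
| Shortlist (Section 3) | $1$ | $N^{O(Z/p)}\sqrt T$ | at most $Z$ zero-loss actions, including the favorite with probability $\ge p$ |
| Shortlist (Section 3) | $1$ | $\tilde O(N^3/\gamma^2)$ | favorite is best in expectation by $\gamma$ |
| Par (Section 4) | $1$ | $\tilde O(N\sqrt T)$ | favorite's mean loss is a nondecreasing function of its rank |

Our first algorithm, Shortlist (Section 3.1), does more than control regret. In all but a few rounds, it announces a small set that is certified to contain the favorite. For every small set, it runs a noisy version of Level that searches for a better action outside the set. If all of these searches claim to have found one, their claims contradict each other, and testing a suitably chosen claim makes progress. Section 3.2 gives conditional lower bounds that match the dependence on $p$ and $\gamma$. The bound for $\gamma$ is purely computational: with full information, an inefficient learner has regret $O(N\log N/\gamma)$.

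Our second algorithm, Par (Section 4.1), allows any number of actions to be as good as the favorite. It assumes that each action has an unknown loss rate *in the rounds in which it is the favorite*, and that higher-ranked actions do not have higher rates. Section 4.2 shows that its regret is optimal up to logarithmic factors, and that the problem is again as hard as learning DNFs if the rates need not be ordered.

**Related work.** Efficient algorithms with exact ranking regret are known when the losses of all actions are i.i.d. (Kleinberg et al., 2010; Gaillard et al., 2023), when availability is stochastic (Kanade et al., 2009; Neu and Valko, 2014; Saha et al., 2020), when $K=2$ (Hazan et al., 2012), and when actions never return (Shayestehmanesh et al., 2019). Saha and Gaillard (2021) study sleeping dueling bandits with a fixed preference matrix. Our conditions do not restrict availability, and they do not require the non-favorites to respect any order.

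For fixed action sets, time-varying means with a gap were studied by Wei and Luo (2018), among others. In classification, the analogous condition is Massart noise. Ben-David et al. (2009) handle it online without regard to running time. Diakonikolas et al. (2024) give an efficient online learner for large-margin halfspaces that matches the upper bound on the noise rate. Rankings, however, encode decision lists, whose margin can be exponentially small. Chen et al. (2020) prove a statistical query lower bound for matching the optimal error of a halfspace under Massart noise.

Our ordered rates resemble the converging probabilistic decision lists that Kearns and Schapire (1994) learn from i.i.d. examples. Technically, we build most directly on Level, which was itself inspired by Blum et al. (2018).

## 2 Problem Setting and Preliminaries

There are $N\ge2$ actions and $T\ge2$ rounds. In round $t$, the adversary, knowing the past, chooses a nonempty set $A_t\subseteq[N]$ of at most $K$ actions and a distribution for the loss vector $\ell_t\in[0,1]^{A_t}$. We write $\mu_t(a)$ for the mean of $\ell_t(a)$ under this distribution. The learner sees $A_t$ and chooses $a_t\in A_t$. Then $\ell_t$ is drawn, independently of this choice.

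The learner observes $\ell_t(a_t)$ under *bandit* feedback, and all of $\ell_t$ under *full information*. Point-mass distributions recover the usual adversarial model.

A ranking $\sigma$, unknown to the learner, is fixed in advance. We write $b\succ a$ if it places $b$ above $a$, and $\sigma(S)$ for the highest-ranked element of $S$. The favorite of round $t$ is $f_t=\sigma(A_t)$, and the regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(f_t)\big).$$
Our guarantees hold for every ranking that meets the stated condition. When $f_t$ minimizes $\mu_t$ in every round, $\mathrm{Reg}_T$ is also the regret against the action with the best mean in each round.

**Notation.** A *prefix* is a set of actions that contains every action ranked above any of its members. For a set $H\subseteq A_t$, let $\mu_t(H)$ be the average of $\mu_t$ over $H$. The notation $\tilde O$ hides powers of $\log(NT)$.

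### 2.1 Preliminaries: The Level Algorithm

Level keeps one number per action, plays an available action whose number is smallest, and adds the observed loss to that number. The analysis of Emamjomeh-Zadeh et al. (2021) rests on one observation: a non-favorite is played only when its level is at most that of a higher-ranked action. We need a version of this argument for increments of either sign.

**Lemma 1.** *Let $P$ be a prefix. For $a\in P$, let $g_t(a)$ and $X_t(a)$ be real numbers with $g_1(a)=0$. Suppose that for every $t$ and every $a\in P$, at least one of the following holds:*

*(i) $g_{t+1}(a)\le g_t(a)+X_t(a)$;*

*(ii) $g_{t+1}(a)\le 1+\max\big(\{0\}\cup\{g_t(b):b\succ a\}\big)$.*

*Let $D(a)\ge0$ be an upper bound on $\sum_{t\in I}X_t(a)$ for all intervals $I$ of rounds. Then $g_t(a)\le\sum_{b\succeq a}(1+D(b))$ for all $t$ and all $a\in P$.*

**Proof.** We use induction on the rank of $a$. Let $\tau<t$ be the last round in which (ii) holds for $a$, or let $\tau=0$ if there is none. By the induction hypothesis,
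$$g_{\tau+1}(a)\le1+\sum_{b\succ a}(1+D(b)).$$
In rounds $\tau+1,\dots,t-1$, alternative (i) holds. Hence $g_t(a)\le g_{\tau+1}(a)+D(a)$. ∎

The numbers $D(a)$ will come from a standard maximal inequality.

**Lemma 2.** *Suppose that each round is declared active or inactive before $X_t$ is drawn, and that $X_t=0$ in inactive rounds. In an active round, conditionally on everything so far, let $X_t$ lie in an interval of length $1$ and have mean at most $-\varepsilon<0$. Then, with probability at least $1-\delta$, all intervals $I\subseteq[T]$ satisfy*
$$\sum_{t\in I}X_t\le\frac{\ln(T/\delta)}{8\varepsilon}.$$

**Proof.** By Hoeffding's lemma, the conditional expectation of $e^{8\varepsilon X_t}$ in an active round is at most $e^{-8\varepsilon^2+(8\varepsilon)^2/8}=1$. For each starting round $\tau$, the process $\exp(8\varepsilon\sum_{i=\tau}^tX_i)$ is therefore a nonnegative supermartingale. By Ville's inequality, it ever exceeds $T/\delta$ with probability at most $\delta/T$. A union bound over $\tau$ finishes the proof. ∎

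## 3 The Setting with Few Contenders

In this section, the favorite need not be the best action. It only has to be better than the average of any $s$ others.

**Condition 1.** For a known integer $s\ge1$ and a known $\gamma\in(0,1]$, every round $t$ and every $H\subseteq A_t\setminus\{f_t\}$ with $|H|=s$ satisfy $\mu_t(f_t)\le\mu_t(H)-\gamma$.

For $s=1$, this says that the favorite is best by a margin $\gamma$. Larger values of $s$ cover races in which the favorite has only a small chance, as we show in Corollary 4.

### 3.1 The Shortlist Algorithm

For each set $H$ of $s$ actions, we keep a separate table of levels for the actions outside $H$. The available outsider of lowest level is the *challenger* of $H$, and it claims to beat the average of $H$ by $\gamma$. Its level tends to fall when this claim is true, and tends to rise when it has no advantage. An action ranked above all of $H$ will never reach a high level. So if even the challenger has a high level, then $H$ must contain the favorite.

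To see why this eventually happens, take $s=1$. If every available action has a challenger of low level, then following the challengers leads to a cycle. The advantages along a cycle sum to zero, whatever the adversary does. Testing a random edge of the cycle thus raises the sum of the levels in expectation. For larger $s$, a stationary distribution takes the place of the cycle.

This use of stationary distributions is familiar from internal regret (Blum and Mansour, 2007). The choice between a certified answer and exploration is in the spirit of Li et al. (2008), and first reducing to a short list of labels appears in Brukhim et al. (2022).

> **Algorithm 1: Shortlist**
>
> Let $B=N\big(1+\ln(N^{s+1}T^2)/(2\gamma)\big)$. Set $\mathrm{lev}_H(b)=0$ for all $H\subseteq[N]$ with $|H|=s$ and all $b\notin H$.
>
> In round $t$:
>
> 1. If $|A_t|\le s$, *announce* $S_t=A_t$ and go to Step 4.
> 2. For each $H\subseteq A_t$ of size $s$, let $b(H)$ minimize $\mathrm{lev}_H$ over $A_t\setminus H$. If some $H$ has $\mathrm{lev}_H(b(H))>B$, *announce* $S_t=H$ and go to Step 4.
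> 3. Otherwise, *explore*:
>    - Consider the Markov chain on the $s$-subsets of $A_t$ that replaces a uniformly random member of the current set $H$ by $b(H)$. Draw $H$ from a stationary distribution of this chain.
>    - With probability $\frac12$, play $b(H)$ and let $Y_t=\ell_t(a_t)-\frac12$. Otherwise, play a uniformly random member of $H$ and let $Y_t=\frac12-\ell_t(a_t)$.
>    - Add $Y_t+\gamma/4$ to $\mathrm{lev}_H(b(H))$ and end the round.
> 4. Play and update a copy of Exp3 that has action set $S_t$ and is used only when this set is announced.

A round takes $K^{O(s)}$ arithmetic operations and table lookups. For $s\ge 2$, all copies of Exp3 use the learning rate $\eta=\sqrt{2N^s\ln s/(sT)}$. For $s=1$, the announced action is simply played.

**Theorem 3.** *Under Condition 1 and bandit feedback, Shortlist guarantees*
$$\mathrm{Reg}_T\le\sqrt{2N^sT\,s\ln s}+O\!\left(\frac{sN^{s+2}\log(NT)}{\gamma^2}\right).$$

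**Corollary 4.**

*(a) If $\mu_t(f_t)\le\mu_t(a)-\gamma$ for all $t$ and all $a\in A_t\setminus\{f_t\}$, then $\mathrm{Reg}_T=O(N^3\log(NT)/\gamma^2)$.*

*(b) Suppose that losses are binary, that at most $Z$ actions have zero loss in each round, and that $\mu_t(f_t)\le1-p$ for all $t$. Then $\mathrm{Reg}_T\le N^{O(Z/p)}\sqrt T$.*

**Proof.** Part (a) is the case $s=1$. For (b), let $s=\lceil Z/p\rceil$. The numbers $1-\mu_t(a)$ sum to at most $Z$, and the favorite contributes at least $p$. Every set $H$ of $s$ non-favorites thus satisfies
$$1-\mu_t(H)\le\frac{Z-p}{s}\le p-\frac ps.$$
So Condition 1 holds with $\gamma=p/s$. ∎

Theorem 3 follows from two lemmas. The first says that exploration is rare, and the second that announcements are correct. Both use the following facts about Step 3. Given the past and the drawn set $H$, the increment $Y_t+\gamma/4$ lies in an interval of length $1$, is at most $1$, and has mean
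$$\frac{\mu_t(b(H))-\mu_t(H)}2+\frac\gamma4. \tag{1}$$

**Lemma 5.** *Against any adversary, the expected number of exploration rounds is at most $4N^{s+1}(B+1)/\gamma$.*

**Proof.** Fix an exploration round. One step of the chain from $H$ changes the quantity $\sum_{a\in H}\mu_t(a)$ by $\mu_t(b(H))-\mu_t(H)$ in expectation. When $H$ is drawn from a stationary distribution, the expected change is zero. By (1), the sum of all levels therefore grows by exactly $\gamma/4$ in expectation in each exploration round.

A level changes only when it is at most $B$, so no level ever exceeds $B+1$. There are at most $N^{s+1}$ levels, and they all start at zero. The bound follows. ∎

**Lemma 6.** *Under Condition 1, with probability at least $1-1/T$, every announced set contains the favorite of its round.*

**Proof.** Fix a set $H$ of size $s$, and let $P$ be the prefix of actions ranked above all members of $H$. For $a\in P$, let $g_t(a)$ be the value of $\mathrm{lev}_H(a)$ at the start of round $t$. Call round $t$ active for $(H,a)$ if it explores, draws $H$, and has $b(H)=a=f_t$. Let $X_t(a)$ be the increment in active rounds, and zero otherwise.

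We check the hypothesis of Lemma 1. Alternative (i) holds in active rounds and in rounds that do not update $\mathrm{lev}_H(a)$. In the remaining rounds, $b(H)=a\ne f_t$. Since $a$ is available, $f_t\succ a$, and so $f_t\in P$ and $f_t\notin H$. The choice of $b(H)$ gives $g_t(a)\le g_t(f_t)$, so (ii) holds.

In an active round, $H$ consists of $s$ non-favorites. By (1) and Condition 1, $X_t(a)$ has mean at most $-\gamma/4$. We apply Lemma 2 with $\delta=1/(N^{s+1}T)$ to every such pair $(H,a)$. With probability at least $1-1/T$, we may then take $D(a)=\ln(N^{s+1}T^2)/(2\gamma)$ for all pairs. On this event, Lemma 1 shows that $\mathrm{lev}_H(a)\le B$ at all times whenever $a$ is ranked above all of $H$.

Now suppose that $H\subseteq A_t$ does not contain $f_t$. Then $f_t$ is ranked above all of $H$, so
$$\mathrm{lev}_H(b(H))\le\mathrm{lev}_H(f_t)\le B,$$
and Step 2 does not announce $H$. Announcements in Step 1 are trivially correct. ∎

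**Proof of Theorem 3.** Each exploration round contributes at most $1$ to the regret. By Lemma 5, these rounds account for the second term of the bound.

Let $n_S$ be the number of rounds in which $S$ is announced. The standard analysis of Exp3 against a fixed action (Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1) holds for adaptively chosen losses and rounds. It gives
$$\mathbb E\sum_{t:\,S_t=S}\big(\ell_t(a_t)-\ell_t(\sigma(S))\big)\le\frac{\ln s}\eta+\frac{\eta s}2\,\mathbb E\,n_S .$$
At most $N^s$ sets can be announced, so these bounds sum to at most $\sqrt{2N^sT\,s\ln s}$. For $s=1$, the left-hand side is zero.

Finally, $f_t\in S_t$ implies $\sigma(S_t)=f_t$. By Lemma 6, replacing $\sigma(S_t)$ with $f_t$ in all announced rounds costs at most $T\cdot(1/T)=1$ in expectation. ∎

### 3.2 Computational Lower Bounds

We now show that the dependence on $p$ and $\gamma$ in Corollary 4 is essentially the best possible. We reduce from noisy random XOR, as Daniely (2016) did for halfspaces.

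Let $x\in\{\pm1\}^n$ be uniformly random. A *literal* is a variable together with a sign, and it is *true* if its value under $x$ is $+1$. A *sample* consists of $d$ uniformly random literals on distinct variables and a label $y\in\{\pm1\}$. In the *planted* case, $y$ equals the product of the values of the literals with probability $3/4$. In the *null* case, $y$ is an independent uniform sign.

**Assumption (sparse LPN).** There is a constant $\delta_0>0$ such that, for every sufficiently large odd $d$, no randomized polynomial-time algorithm distinguishes the two cases with advantage $1/2$ from $\lfloor n^{\delta_0d}\rfloor$ samples.

Assumptions of this kind go back to Alekhnovich (2003) and Applebaum et al. (2010). Known polynomial-time algorithms need about $n^{d/2}$ samples.

**Theorem 7.** *Under the sparse LPN assumption, the following hold even with full information and exactly one zero-loss action per round.*

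*(a) If a polynomial-time algorithm has regret $O(N^c\sqrt T)$ whenever the favorite has zero loss with probability at least $p$ in each round, then $c=\Omega(1/p)$ as $p\to0$.*

*(b) For no constants $c,\varepsilon>0$ is there an algorithm with running time polynomial in $N$, $T$ and $1/\gamma$ that has regret $O\big((N\log T)^c\gamma^{-2+\varepsilon}\big)$ whenever the favorite is best by a margin $\gamma$.*

**Proof.** Let $k=d+1$, which is even, and let $T=\lfloor n^{\delta_0d}\rfloor$. The actions are the $2n$ literals and one default action. We call the zero-loss action the winner.

*The instance.* We turn each sample into a round. Add a uniformly random literal on a variable that is not in the sample. Make the resulting $k$ literals and the default available, as an unordered set. Let $u_0=-\frac12(1-\frac1k)$ and $u=y+u_0$. The default wins with probability $\frac{1+u/2}{k+1}$, and each available literal wins with probability $\frac{1-u/(2k)}{k+1}$. These numbers are nonnegative and sum to $1$. The learner sees only the available set and the winner.

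*The null case.* Here $\mathbb E[u\mid A_t]=u_0<0$. So every available action wins with probability at most
$$w_0=\frac{1-u_0/(2k)}{k+1}.$$

*The planted case.* Fix $x$, and let $v_1,\dots,v_k$ be the values of the available literals. Given $A_t$, each of them is equally likely to be the added one. Therefore
$$\mathbb E[u\mid A_t]=u_0+\frac{\psi}{2},\qquad \psi=\frac1k\Big(\prod_iv_i\Big)\sum_iv_i .$$
If all $k$ literals are true, then $\psi=1$ and $\mathbb E[u\mid A_t]=\frac1{2k}$. Otherwise $\psi\le1-\frac2k$, where the all-false case uses that $k$ is even. Then $\mathbb E[u\mid A_t]<0$.

Let $\sigma$ list the false literals, then the default, then the true literals. Its favorite is always a most likely winner, so it wins with probability at least $1/(k+1)$.

Since $\mathbb E\psi=0$, always playing a literal wins at rate $w_0$. The favorite improves on this by $1/(4k^2)$ when all $k$ literals are true. It thus wins at rate $w_0+\kappa$, where $\kappa=2^{-k}/(4k^2)$ does not depend on $n$.

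*The test.* Run the learner, and accept if it wins at least $(w_0+\kappa/2)T$ rounds. By Azuma's inequality, the null case is accepted with probability $o(1)$.

Suppose that the learner has regret $o(T)$ in the planted case. The sum $\sum_t(\mu_t(a_t)-\mu_t(f_t))$ is nonnegative, so by Markov's inequality it is at most $\kappa T/4$ with probability $1-o(1)$. By the inequalities of Hoeffding and Azuma, the test then accepts with probability $1-o(1)$.

*Part (a).* Take the largest odd $d$ with $1/(d+2)\ge p$. If $c<\delta_0d/2$, the regret is $o(T)$, and the test contradicts the assumption. Hence $c\ge\delta_0d/2=\Omega(1/p)$.

*Part (b).* Let $\gamma=1/(10\sqrt{kT})$. For the analysis only, modify the planted case by replacing each winner with the favorite with probability $\gamma$. The favorite is now best by a margin $\gamma$, and it still wins at rate at least $w_0+\kappa$. The assumed regret is $O((N\log T)^cT^{1-\varepsilon/2})$, which is $o(T)$ if $d$ is large enough. So the test accepts the modified instance with probability $1-o(1)$.

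Given $A_t$, let $q\ge1/(k+1)$ be the favorite's original probability of winning. The $\chi^2$-divergence of the modified winner distribution from the original one is $\gamma^2(1/q-1)\le k\gamma^2$. The KL divergence over all $T$ rounds is therefore at most $1/100$. By Pinsker's inequality, the total variation distance is below $0.08$. The test thus accepts the original planted case with probability at least $0.9$ for large $n$, a contradiction. ∎

The obstacle in part (b) is not statistical. Under full information, run Hedge over all rankings $\pi$ with learning rate $\gamma$, and let $L_\pi$ denote cumulative loss. For $\Delta=\mu_t(a)-\mu_t(f_t)\ge\gamma$, Hoeffding's lemma gives
$$\mathbb E\,e^{-\gamma(\ell_t(a)-\ell_t(f_t))}\le e^{-\gamma\Delta/2}\le1-\gamma\Delta/4 .$$
So in each round, the nonnegative potential $\ln\sum_\pi e^{-\gamma(L_\pi-L_\sigma)}$ falls in expectation by at least $\gamma/4$ times the regret of that round. The total regret is at most $4\ln(N!)/\gamma$.

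## 4 The Setting with Many Contenders

The planted instance above shows that it is not enough for the favorite to be a best action when many actions tie with it. We now allow any number of good actions, and constrain only the favorite's own loss.

**Condition 2.** There are unknown *rates* $\rho(a)\in[0,1]$, with $\rho(b)\le\rho(a)$ whenever $b\succ a$, such that $\mu_t(f_t)\le\rho(f_t)$ in every round.

The stochastic model of Kleinberg et al. (2010) is the special case in which $\mu_t(a)=\rho(a)$ for *every* available action. Under Condition 2, the adversary may make an action look as good or as bad as it likes whenever that action is not the favorite.

### 4.1 The Par Algorithm

If all rates were equal and known, we could run Level and subtract a fixed allowance, slightly above the rate, from each loss. We call this allowance the *par*. Since the rates are unknown, we let the par increase with the level.

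The speed of this increase matters. If it is too fast, noise lifts good actions to pars well above their rates. If it is too slow, bad actions are played for too long. The algorithm resolves this by slowing the increase only below pars that it has actually used, at every dyadic scale.

> **Algorithm 2: Par**
>
> Let $J=\lceil\log_2T\rceil$, $\Lambda=\ln(2NT^3)$ and $M=\sqrt{T/(\Lambda J)}$. Let $G$ be the set of multiples of $2^{-J}$ in $[0,1)$. Set $\mathrm{lev}(a)=0$ for all actions $a$, and $w(x)=0$ for all $x\in G$.
>
> In round $t$:
>
> 1. Play an action $a_t\in A_t$ of smallest level.
> 2. Let the par $\theta_t$ be the smallest $x\in G$ with $\sum_{y\le x}w(y)>\mathrm{lev}(a_t)$. If there is none, let $\theta_t=1$.
> 3. Add $\ell_t(a_t)-\theta_t$ to $\mathrm{lev}(a_t)$.
> 4. If $\theta_t>0$, then for each $j=1,\dots,J$, add $1/M$ to $w(x)$, where $x$ is the largest multiple of $2^{-j}$ strictly below $\theta_t$.

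Like Level, this algorithm is deterministic. With a prefix-sum tree, a round takes $O(K+\log^2T)$ operations.

**Theorem 8.** *Under Condition 2 and bandit feedback, Par guarantees*
$$\mathbb E\sum_{t=1}^T\ell_t(a_t)\le\mathbb E\sum_{t=1}^T\rho(f_t)+O\big(N\sqrt T\log^2(NT)\big).$$
*In particular, $\mathrm{Reg}_T=\tilde O(N\sqrt T)$ if $\mu_t(f_t)=\rho(f_t)$ in every round.*

The proof compares the losses with the pars, and then the pars with the rates. A subscript $t$ on $\mathrm{lev}$ or $w$ denotes the value at the start of round $t$.

**Lemma 9.** *We always have $\sum_t(\ell_t(a_t)-\theta_t)\le N(JT/M+1)$.*

**Proof.** The left-hand side is the sum of the final levels. The total weight never exceeds $JT/M$. An action whose level is at least the total weight receives par $1$, so its level cannot rise. Hence no level exceeds $JT/M+1$. ∎

**Lemma 10.** *With probability at least $1-1/T$, the following holds for all $t$, all $x\in G$ and all $a$ with $\rho(a)<x$:*
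$$\mathrm{lev}_t(a)-\sum_{y<x}w_t(y)\le\sum_{b\succeq a}\frac{\Lambda}{x-\rho(b)} .$$

**Proof.** Fix $x$. Since the rates are ordered, $P=\{a:\rho(a)<x\}$ is a prefix. For $a\in P$, let $g_t(a)$ be the left-hand side above. Let $X_t(a)=\ell_t(a)-x$ if $a_t=f_t=a$, and let $X_t(a)=0$ otherwise. Weights never decrease, so the hypothesis of Lemma 1 holds in each of the following cases.

- If $a$ is not played, then (i) holds.
- If $a$ is played and $a\ne f_t$, then $f_t\succ a$ and $g_t(a)\le g_t(f_t)$, so (ii) holds.
- If $a=f_t$ is played and $g_t(a)<0$, then $g_{t+1}(a)\le1$, so (ii) holds.
- If $a=f_t$ is played and $g_t(a)\ge0$, then $\theta_t\ge x$, so (i) holds.

There are fewer than $2NT$ pairs $(x,a)$. We apply Lemma 2 to each of them, with $\varepsilon=x-\rho(a)$ and $\delta=1/(2NT^2)$. With probability at least $1-1/T$, we may take $D(a)=\Lambda/(8(x-\rho(a)))$ for all pairs. Since $\Lambda\ge2$ and $x-\rho(a)\le1$, we have $1+D(a)\le\Lambda/(x-\rho(a))$. Lemma 1 now gives the claim. ∎

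**Lemma 11.** *On the event of Lemma 10, $\sum_t(\theta_t-\rho(f_t))\le16M\Lambda NJ^2+2$.*

**Proof.** Let $j\in[J]$, and let $x\in G$ be a multiple of $2^{-j}$. We say that round $t$ has *type* $(j,x)$ if
$$x<\theta_t\le x+2^{-j}\qquad\text{and}\qquad\rho(f_t)\le x-2^{-j}.$$
Let $n(j,x)$ be the number of such rounds. Each of them adds at least $1/M$ to $w(x)$.

Suppose that $n(j,x)\ge1$, and let $t$ be the last round of this type. Since $\theta_t>x$, we have
$$\mathrm{lev}_t(f_t)\ge\mathrm{lev}_t(a_t)\ge\sum_{y\le x}w_t(y).$$
Applying Lemma 10 to $f_t$ gives
$$\frac{n(j,x)-1}M\le w_t(x)\le\Lambda\sum_{b:\,\rho(b)\le x-2^{-j}}\frac1{x-\rho(b)} .$$
The last sum is at least $1$, and $M\Lambda\ge1$. So $n(j,x)$ is at most $2M\Lambda$ times that sum. This bound is trivial if $n(j,x)=0$.

Now fix $j$ and $b$. Among the at most $2^j$ values of $x$ for which $b$ appears in the sum, the $i$-th smallest has $x-\rho(b)\ge i2^{-j}$. Hence
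$$\sum_xn(j,x)\le2M\Lambda N\,2^j\sum_{i=1}^{2^j}\frac1i\le4M\Lambda N\,j\,2^j .$$

Write $e_t=\theta_t-\rho(f_t)$. The rounds with $e_t<2\cdot2^{-J}$ contribute at most $2$ in total. For any other round, choose $j\in[J]$ with $2\cdot2^{-j}\le e_t<4\cdot2^{-j}$, and let $x$ be the largest multiple of $2^{-j}$ strictly below $\theta_t$. Then the round has type $(j,x)$. Therefore
$$\sum_te_t\le2+\sum_{j=1}^J4\cdot2^{-j}\cdot4M\Lambda N\,j\,2^j\le2+16M\Lambda NJ^2 .$$
This proves the lemma. ∎

**Proof of Theorem 8.** We add the bounds of Lemmas 9 and 11. The failure event of Lemma 10 contributes at most $T\cdot(1/T)=1$ in expectation. With our choice of $M$, the total is at most $17N\sqrt{T\Lambda J^3}+N+3$. ∎

### 4.2 Statistical and Computational Lower Bounds

We first show that Theorem 8 has the right dependence on $N$ and $T$. The proof retires the best action after each phase, a device also used for dying experts (Shayestehmanesh et al., 2019).

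**Theorem 12.** *Let $N\ge4$ and $T\ge N^2$. Every bandit algorithm has regret $\Omega(N\sqrt T)$ on some instance in which $\mu_t(f_t)$ is the same known number in all rounds.*

**Proof.** We use the following result of Auer et al. (2002, Theorem 5.1 and its proof). Let $n\ge K\ge2$ and $\varepsilon=\frac14\sqrt{K/n}$. Suppose that one of $K$ arms, chosen uniformly, has Bernoulli losses of mean $\frac12-\varepsilon$, and that the others have Bernoulli losses of mean $\frac12$. Then every algorithm has expected regret $\Omega(\sqrt{Kn})$ against the good arm in $n$ rounds.

Run $\lfloor N/2\rfloor$ phases of this game, with $K=\lceil N/2\rceil$ and $n=\lfloor T/\lfloor N/2\rfloor\rfloor$. In each phase, make available $K$ actions that were not good in any earlier phase, and draw the good one afresh. Any leftover rounds offer a single action of mean loss $\frac12-\varepsilon$.

Let $\sigma$ list the good actions in the order of their phases, followed by all others. The favorite in each phase is its good action, so $\mu_t(f_t)=\frac12-\varepsilon$ throughout. Each phase contributes $\Omega(\sqrt T)$ to the regret on average over the draws. Hence some outcome of the draws has regret $\Omega(N\sqrt T)$. ∎

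Next, we show that the rates have to be ordered. The reduction adapts those of Kalai et al. (2012) and Kanade and Steinke (2014).

**Theorem 13.** *Suppose that a polynomial-time full-information algorithm has regret $\mathrm{poly}(N)\,T^{1-c}$, for some constant $c>0$, whenever $\mu_t(f_t)=\rho(f_t)$ for rates $\rho(a)\in\{0,\frac12\}$ that need not be ordered. Then DNFs are PAC-learnable in polynomial time.*

**Proof.** Let $F$ be a DNF with $r$ terms on $n$ variables, and fix a distribution over inputs. By boosting (Schapire, 1990), it suffices to predict $F$ with advantage $\Omega(1/r)$. If $\Pr[F=1]<\frac14$, the constant $0$ does so. Otherwise, some term $C$ is satisfied with probability at least $1/(4r)$.

The actions are the $2n$ literals and a default. An example $(v,F(v))$ becomes a round in which the default and the literals falsified by $v$ are available. Each literal has loss $\frac12$, and the default has loss $1-F(v)$.

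Let $\sigma$ list the literals of $C$, then the default, then the rest. If $v$ violates $C$, the favorite is a literal and has loss $\frac12$. If $v$ satisfies $C$, the favorite is the default and has loss $0$. The instance thus has the required form, and $\sigma$ has mean loss at most $\frac12-\frac1{8r}$.

Run the learner for polynomially many rounds, so that its average regret is at most $1/(16r)$, and freeze it at a uniformly random round. Let $h(v)=1$ if it would play the default on $v$, and let $h(v)=0$ otherwise. With $Y=2F-1$, its mean loss is $\frac12-\frac12\mathbb E[hY]$. Hence $\mathbb E[hY]\ge1/(8r)$.

Since $\mathbb E[(2h-1)Y]+\mathbb E[Y]=2\,\mathbb E[hY]$, either $h$ or the constant $1$ has expected advantage $\Omega(1/r)$. Repetition and validation on fresh examples yield such a hypothesis with high probability. ∎

## 5 Conclusions

In races with a bounded number of winners, the hardness of competing with a ranking depends on the adversary's power to leave the favorite almost no chance. Any constant chance in every round permits exact sublinear regret in polynomial time, even with bandit feedback. With many good actions, the same is true if the favorite's loss rates are ordered.

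Three questions remain open. First, we do not know whether the factor $N^3$ in Corollary 4(a) can be lowered to $N^2$, perhaps by sharing information between the tables of levels. Second, Theorem 12 uses available sets of linear size, and for small $K$ an efficient algorithm might achieve $\tilde O(\sqrt{NKT})$ under Condition 2. Third, the favorite in Theorem 13 is not always a best action. We do not know whether unordered rates remain hard when it is.
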